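# Quantum Estimation of Partition Functions: Sensitivity Analysis and Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum complexity of estimating a Gibbs partition function by annealing is determined up to a constant factor. Let $q$ bound the logarithm of the partition ratio, let $h$ bound the energy, and let $\gamma$ be a lower bound on the spectral gap of the Markov chains. It is shown that $O\big(\epsilon^{-1}\sqrt{q\log h/\gamma}\big)$ quantum walk steps and energy evaluations suffice for relative error $\epsilon$. This lowers the exponent of $q$ in the bound of Cornelissen and Hamoudi from $3/4$ to $1/2$, with no hidden logarithms. A matching lower bound is proved when $q\geq C\log h$ and $\gamma\geq e^{-q/16}$. The algorithm is nonadaptive and reads the free energy from a geometric phase. For any $\sigma$-finite reference measure, its cost is controlled by the sensitivity of the expected energy and by the relative entropy along the path of Gibbs measures.

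## I. Introduction

Estimating a partition function is the common core of approximate counting, volume computation, and the evaluation of Bayesian evidence. The standard method is annealing, which moves through a family of Gibbs measures from an easy one to the one of interest [2]–[6]. Suppose that the energy takes values in $\{0\}\cup[1,h]$ and that the logarithm of the partition ratio is at most $q$. Then $O(q\log h/\epsilon^2)$ samples suffice for relative error $\epsilon$ [5]. Guo, Liu, Yang, Yin, and Zhang recently proved that this is optimal for $q\geq\log h$ [7].

Quantum algorithms replace samples by quantum walks [8]. A line of work [9]–[12] obtained quadratic improvements in the accuracy and in the spectral gap $\gamma$, reaching $\widetilde O(q/(\epsilon\sqrt\gamma))$ walk steps. There, $q$ is the logarithm of the number of states. Cornelissen and Hamoudi [13] reduced the cost to $\widetilde O(q^{3/4}/(\epsilon\sqrt\gamma))$. In the other direction, Chen and Nannicini [14] showed that $\Omega(1/\epsilon)$ reflections about Gibbs states are needed. These are the best general bounds known to the author. They leave open whether the speedup can be quadratic in $q$ as well.

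This paper answers the question by showing that the query complexity is

$$\Theta\left(\frac1\epsilon\sqrt{\frac{q\log h}{\gamma}}\right).\tag{1}$$

The upper bound holds for all parameters. The lower bound holds for $q\geq C\log h$ and $\gamma\geq e^{-q/16}$.

The setting and terminology follow the analysis by Perlaza, Bisson, Esnaola, Jean-Marie, and Rini [1] of empirical risk minimization with relative entropy regularization (ERM-RER). In that work, the Gibbs measures over a $\sigma$-finite reference form a path indexed by the regularization factor. The variance of the risk along this path ties the change in expected risk, called the sensitivity, to relative entropy. Similar quantities appear here. For the upper bound, the sensitivity and the relative entropy are bounded in advance, and they control integrals of the variance. The variance, in turn, is the squared speed of the quantum state, up to a constant. For the lower bound, a variance that stays bounded along the whole path yields two instances that are hard to distinguish.

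Several other ideas are borrowed. The action of a schedule is familiar from path sampling and thermodynamic length [15], [16]. The phase that carries the answer is a geometric phase [17], and algorithms for following paths of eigenstates appear in [18]. The conversion of a catalytic identity into an algorithm is the transducer method of Belovs, Jeffery, and Yolcu [19], [20].

Section II states the problem. Section III bounds the action of fixed schedules. Section IV shows how to follow a path of vectors at a cost equal to the square root of its action. Sections V and VI prove the upper and lower bounds, and Section VII discusses their scope.

## II. Problem Formulation

### A. Gibbs Measures

Let $Q$ be a nonzero $\sigma$-finite measure on a set $\mathcal M$. Let $\mathsf L:\mathcal M\to[0,\infty)$ be a measurable function, called the *risk* or energy. Define

$$K(\beta)=\log\int e^{-\beta\mathsf L}\,\mathrm dQ,\qquad \frac{\mathrm dP_\beta}{\mathrm dQ}=e^{-\beta\mathsf L-K(\beta)}.\tag{2}$$

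For $\beta>0$, the measure $P_\beta$ solves the ERM-RER problem with regularization factor $1/\beta$ [1, Lemma 1]. Logarithms are natural, and $D(P\|Q)=\int\log(\mathrm dP/\mathrm dQ)\,\mathrm dP$, also when $Q$ is not a probability measure.

Fix $0\leq\beta_0<\beta_1$. It is assumed that $K(\beta_0)$ is finite and that $\mathsf L$ has a finite fourth moment under $P_{\beta_0}$. The moments of $\mathsf L$ do not increase with $\beta$, because raising $\beta$ reweights the measure by a decreasing function of $\mathsf L$. Under $P_\beta$, the risk has mean $\mathsf R(\beta)=-K'(\beta)$ and variance $K''(\beta)$.

The quantity to be estimated is

$$F=K(\beta_0)-K(\beta_1)\geq0.\tag{3}$$

An additive error $\epsilon$ in $F$ corresponds to a factor $e^{\pm\epsilon}$ in the partition ratio.

### B. Queries

The *Gibbs state* is the unit vector $\pi_\beta=\sqrt{\mathrm dP_\beta/\mathrm dQ}\in L^2(Q)$. Let $\mathcal A$ be an auxiliary register with a distinguished state $|0\rangle$. A vector $v\in L^2(Q)$ is identified with $v\otimes|0\rangle$, and $\Pi=I\otimes|0\rangle\langle0|$.

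**Definition 1 (Walk).** A walk for $P_\beta$ with gap $\gamma\in(0,2]$ is a self-adjoint unitary $W_\beta$ on $L^2(Q)\otimes\mathcal A$ with the following property. Its block $\Pi W_\beta\Pi$, viewed on $L^2(Q)$, fixes $\pi_\beta$ and is at most $1-\gamma$ on the orthogonal complement of $\pi_\beta$.

Any reversible Markov chain with stationary law $P_\beta$ and spectral gap at least $\gamma$ gives such a walk [8]. It is obtained by conjugating the swap of two registers by the unitary that prepares the transition amplitudes. The reflection $2|\pi_\beta\rangle\langle\pi_\beta|-I$ is a walk with gap $2$.

**Definition 2 (Queries).** A *walk query* is a controlled application of $W_\beta$, with $\beta$ selected from a finite list by a quantum register. A *risk query* is a map $|\theta\rangle\otimes\xi\mapsto|\theta\rangle\otimes U(\mathsf L(\theta))\xi$, where the family of unitaries $U(\cdot)$ is chosen by the algorithm.

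A risk query can be implemented by computing and uncomputing $\mathsf L(\theta)$. Note that a walk query allows $\beta$ to be in superposition. This is available whenever the walk is a circuit that takes $\beta$ as an input, as for the Glauber and Metropolis chains.

### C. The Estimation Problem

**Definition 3 (Standard Instance).** Let $q\geq1$ and $h\geq3$. An instance is standard if:

- $\mathcal M$ is finite and $Q$ is the counting measure;
- $\beta_0=0$ and $\beta_1\in(0,\infty]$;
- $\mathsf L$ takes values in $\{0\}\cup[1,h]$; and
- $F\leq q$.

Here $K(\infty)=\log Q(\mathsf L=0)$. The initial state $\pi_0$ is the uniform superposition. The counting problems in [13] are standard instances with $\beta_1=\infty$ and $q=\log|\mathcal M|$.

For $\epsilon\in(0,1/2]$, let $\mathsf N(q,h,\gamma,\epsilon)$ be the least number of queries that suffices to estimate $F$ within $\epsilon$ with probability at least $3/4$. The guarantee must hold for all standard instances and all walks with gap $\gamma$. The algorithm knows $\mathcal M$, $\beta_1$, and the four parameters.

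## III. Sensitivity and Action

In this section, $\beta_1$ is finite unless stated otherwise. Following [1], the *sensitivity* of the expected risk to a deviation from $P_{\beta_1}$ to $P_{\beta_0}$ is

$$\mathsf S=\mathsf R(\beta_0)-\mathsf R(\beta_1).$$

The bounds in [1] involve the supremum of $K''$. The present problem calls for its integrals, which are given by the following standard identities.

**Lemma 1.** *It holds that*

$$\int_{\beta_0}^{\beta_1}K''(\beta)\,\mathrm d\beta=\mathsf S,\qquad \int_{\beta_0}^{\beta_1}\beta K''(\beta)\,\mathrm d\beta=D(P_{\beta_1}\|Q)-D(P_{\beta_0}\|Q).\tag{4}$$

*Proof.* The first identity follows from $\mathsf R=-K'$. By (2), $D(P_\beta\|Q)=\beta K'(\beta)-K(\beta)$, whose derivative is $\beta K''(\beta)$. ∎

**Definition 4 (Action).** A *schedule* is an increasing $C^2$ map $s\mapsto\beta(s)$ from $[0,1]$ onto $[\beta_0,\beta_1]$. Its *action* is $\int_0^1\dot\beta(s)^2K''(\beta(s))\,\mathrm ds$.

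A smooth function $w$ with $w'>0$ defines a schedule by requiring $w(\beta(s))$ to be affine in $s$. By a change of variables, its action is

$$\big(w(\beta_1)-w(\beta_0)\big)\int_{\beta_0}^{\beta_1}\frac{K''(\beta)}{w'(\beta)}\,\mathrm d\beta.\tag{5}$$

The next lemma gives one schedule that works for all standard instances. It is a smooth relative of the nonadaptive schedule in [2].

**Lemma 2.** *Consider a standard instance, with $\beta_1=\infty$ allowed, and let $b=\min\{\beta_1,\,2q+\log(2/\epsilon)\}$. Then $0\leq K(b)-K(\beta_1)\leq\epsilon/2$. Moreover, the schedule on $[0,b]$ defined by*

$$w(\beta)=\log\frac{\beta+q/h}{\beta+2q}$$

*has action at most $11q\log(2h)$.*

*Proof.* Suppose first that $\beta_1\geq2q$. Since $\mathsf R$ is nonincreasing, $2q\,\mathsf R(2q)\leq F\leq q$. Nonzero risks are at least one, so $P_{2q}(\mathsf L>0)\leq1/2$. It follows that

$$0\leq K(\beta)-K(\infty)\leq\log\big(1+e^{2q-\beta}\big)\leq e^{2q-\beta}\qquad(\beta\geq2q).\tag{6}$$

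This proves the first claim, which is trivial when $\beta_1<2q$.

For the second claim, $w(b)-w(0)\leq\log(2h)$ and

$$\frac1{w'(\beta)}=\frac{(\beta+q/h)(\beta+2q)}{2q-q/h}\leq\frac{2q}h+3\beta+\frac{\beta^2}q.\tag{7}$$

Lemma 1 gives

$$\int_0^bK''\,\mathrm d\beta\leq h,\qquad \int_0^b\beta K''\,\mathrm d\beta=K(0)-K(b)-b\,\mathsf R(b)\leq q.$$

Two integrations by parts give

$$\int_0^b\beta^2K''\,\mathrm d\beta\leq2\int_0^b\big(K(\beta)-K(b)\big)\,\mathrm d\beta\leq2(2q^2+1)\leq6q^2.$$

Here the integrand was bounded by $q$ for $\beta\leq2q$ and by (6) otherwise. By (7), the integral in (5) is at most $2q+3q+6q$. ∎

## IV. Coherent Transport

This section concerns a sequence of nearby vectors. For each step, a reflection is available that nearly fixes the midpoint and nearly reverses the increment. The number of queries needed to traverse the sequence turns out not to depend on the number of steps.

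**Lemma 3.** *Let $\Lambda\geq1$, $\eta\in(0,1)$, and $\zeta=\eta^2/(50\Lambda)$. Let $N>\Lambda$ be a power of two. Let $\phi_0,\dots,\phi_N$ be vectors in a Hilbert space $\mathcal H$, with $\|\phi_0\|=\|\phi_N\|=1$, and let $U_1,\dots,U_N$ be unitaries. Put $m_k=(\phi_k+\phi_{k-1})/2$ and $d_k=\phi_k-\phi_{k-1}$. Assume that $\|m_k\|\leq2$ and*

$$N\sum_{k=1}^N\|d_k\|^2\leq\Lambda^2,\qquad\|(U_k-I)m_k\|\leq\zeta,\qquad\|(U_k+I)d_k\|\leq\frac\zeta N.\tag{8}$$

*Then a circuit that depends only on $(N,\Lambda,\eta)$ maps $\phi_0$ to $\phi_N$ with error at most $\eta$ in norm, ancillas included. It makes $M\leq128\Lambda/\eta^2$ controlled calls to $\bigoplus_kU_k$ and uses $O(M\log^2(MN))$ other gates.*

*Proof.* **Step 1: A catalytic identity.** Put

$$\rho=\frac\Lambda{4N},\qquad r=\frac{1-\rho}{1+\rho},\qquad t=\frac{2\sqrt\rho}{1+\rho},$$

so that $r^2+t^2=1$. Define

$$x_k=\sqrt\rho\,m_k+\frac{d_k}{2\sqrt\rho},\qquad y_k=\sqrt\rho\,m_k-\frac{d_k}{2\sqrt\rho}.$$

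Substituting $\phi_{k-1}=m_k-d_k/2$ shows that

$$\begin{pmatrix}r&t\\t&-r\end{pmatrix}\begin{pmatrix}\phi_{k-1}\\x_k\end{pmatrix}=\begin{pmatrix}\phi_k\\y_k\end{pmatrix}.\tag{9}$$

Let $\mathsf C_{N,r}$ be the unitary on $\mathcal H\oplus\mathcal H^N$ that applies this matrix to components $(0,k)$, for $k=1,\dots,N$ in turn. Write $x=(x_k)_k$ and $y=(y_k)_k$. By (9), $\mathsf C_{N,r}(\phi_0\oplus x)=\phi_N\oplus y$.

Since $\rho N=\Lambda/4$, the assumptions give

$$\|y\|\leq2\sqrt{\rho N}+\frac\Lambda{2\sqrt{\rho N}}=2\sqrt\Lambda.\tag{10}$$

Furthermore,

$$U_ky_k-x_k=\sqrt\rho\,(U_k-I)m_k-\frac{(U_k+I)d_k}{2\sqrt\rho}.$$

The direct sum of these vectors has norm at most $\zeta(\sqrt\Lambda/2+1/\sqrt\Lambda)\leq2\zeta\sqrt\Lambda$. Hence the unitary $\mathsf U=\mathsf C_{N,r}(I\oplus U_1\oplus\dots\oplus U_N)$ satisfies

$$\|\mathsf U(\phi_0\oplus y)-\phi_N\oplus y\|\leq2\zeta\sqrt\Lambda.\tag{11}$$

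**Step 2: Removing the catalyst.** This step is the argument of [19], [20]. Let $M$ be a power of two between $64\Lambda/\eta^2$ and $128\Lambda/\eta^2$. Work in $\mathcal H^M\oplus\mathcal H^N$, regarded as $M$ slots and one shared part. The circuit does the following:

1. It spreads its input evenly over the slots.
2. For each slot in turn, it applies $\mathsf U$ to that slot and the shared part.
3. It undoes the spreading.

Suppose that the shared part initially held $y/\sqrt M$. By (11), each call would change one slot from $\phi_0/\sqrt M$ to $\phi_N/\sqrt M$ and restore the shared part, with error at most $2\zeta\sqrt{\Lambda/M}$. In fact the shared part starts at zero. By unitarity and (10), omitting $y/\sqrt M$ from both the input and the output adds an error of at most $4\sqrt{\Lambda/M}$. The total error is at most

$$4\sqrt{\Lambda/M}+2\zeta\sqrt{\Lambda M}\leq\eta.$$

**Step 3: Gates.** Consider two consecutive factors of $\mathsf C_{N,r}$. Let component $0$ enter with value $a$. Let the other two components enter with $(u,u')$ and leave with $(v,v')$. Make the orthogonal changes of coordinates

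$$(u_+,u_-)=\frac{(ru+u',\;u-ru')}{\sqrt{1+r^2}},\qquad(v_+,v_-)=\frac{(v+rv',\;v'-rv)}{\sqrt{1+r^2}}.$$

Then component $0$ leaves with $r^2a+\sqrt{1-r^4}\,u_+$, while

$$v_+=\sqrt{1-r^4}\,a-r^2u_+,\qquad v_-=u_-.$$

Thus $\mathsf C_{N,r}$ is a controlled $\mathsf C_{N/2,r^2}$ placed between two controlled gates on the lowest bit of the index. By recursion, it consists of $2\log_2N+1$ multiply controlled one-qubit gates. Passing to the next slot is a controlled increment of a counter. This gives the stated gate count. ∎

The error in Lemma 3 is measured between vectors, so the global phase of $\phi_N$ is reproduced. The next section stores $F$ in that phase.

## V. Upper Bounds

### A. Bounds for a $\sigma$-Finite Reference

**Theorem 1.** *Let $Q$ be $\sigma$-finite, let $F\leq q$, and let the walks have gap $\gamma$. Suppose that a schedule with action at most $A$ is given, where $A\geq1$. Let $B\geq1$ be a known bound on $|\dot\beta|$, $|\ddot\beta|$, and $(\int\mathsf L^4\,\mathrm dP_{\beta_0})^{1/4}$. Then, for $\epsilon\in(0,1/2]$, one copy of $\pi_{\beta_0}$ and*

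$$O\left(\frac1\epsilon\sqrt{\frac A\gamma}\right)$$

*queries suffice to estimate $F$ within $\epsilon$ with probability at least $4/5$. The implied constant is absolute.*

*Proof.* **Step 1: A path whose phase is the free energy.** Put $Z=76/\epsilon$. Fix a real $\tau$ such that $z=\frac12+\mathrm i\tau$ satisfies $|z|\leq Z$. Let $\Gamma_s$ denote multiplication by $e^{-\mathrm i\tau(\beta(s)-\beta_0)\mathsf L}$, and define

$$\psi(s)=\left(\frac{\mathrm dP_{\beta(s)}}{\mathrm dP_{\beta_0}}\right)^{z}\pi_{\beta_0}=e^{\mathrm i\tau(K(\beta_0)-K(\beta(s)))}\,\Gamma_s\pi_{\beta(s)}.\tag{12}$$

These are unit vectors, with $\psi(0)=\pi_{\beta_0}$ and $\psi(1)=e^{\mathrm i\tau F}\Gamma_1\pi_{\beta_1}$. Differentiation gives $\dot\psi=-z\dot\beta(\mathsf L-\mathsf R)\psi$. Therefore,

$$\langle\psi,\dot\psi\rangle=0,\qquad\int_0^1\|\dot\psi\|^2\,\mathrm ds=|z|^2\int_0^1\dot\beta^2K''\,\mathrm ds\leq Z^2A.\tag{13}$$

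A second differentiation gives

$$\ddot\psi=\big(z^2\dot\beta^2(\mathsf L-\mathsf R)^2-z\ddot\beta(\mathsf L-\mathsf R)-z\dot\beta^2K''\big)\psi.$$

Now $K''\leq B^2$, and $\int(\mathsf L-\mathsf R)^4\,\mathrm dP_\beta\leq2B^4$ because $|\mathsf L-\mathsf R|\leq\max\{\mathsf L,\mathsf R\}$. Hence both $\|\dot\psi\|$ and $\|\ddot\psi\|$ are at most $G=4Z^2B^4$.

**Step 2: Discretization.** Set

$$\eta=\frac1{10},\qquad\Lambda=5Z\sqrt{A/\gamma},\qquad\zeta=\frac{\eta^2}{50\Lambda}.$$

Let $n$ be the least power of two that is at least $4G^2/(\zeta\sqrt\gamma)$, and put $s_k=k/n$. Taylor's formula gives

$$\psi(s_{k+1})=\psi(s_k)+\frac{\dot\psi(s_k)}n+e_k,\qquad\|e_k\|\leq\frac G{2n^2}.\tag{14}$$

The function $\|\dot\psi\|^2$ is $2G^2$-Lipschitz, so (13) implies

$$\frac1n\sum_{k=0}^{n-1}\|\dot\psi(s_k)\|^2\leq Z^2A+\frac{G^2}n\leq2Z^2A.\tag{15}$$

**Step 3: Lifting the velocity to the walk.** Let $\widetilde W_k=\Gamma_{s_k}W_{\beta(s_k)}\Gamma_{s_k}^\dagger$, and let $T_k$ be its block on $L^2(Q)$. This block fixes $\psi(s_k)$ and is at most $1-\gamma$ on its orthogonal complement. Since $\widetilde W_k$ is unitary, it also fixes $\psi(s_k)$.

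By (13), there is a vector $g_k\perp\psi(s_k)$ in $L^2(Q)$ with $(I-T_k)g_k=\dot\psi(s_k)$. Put $b_k=(I-\widetilde W_k)g_k$. This vector plays the role of the flow in the electric-network analysis of quantum walks [20]. Since $\widetilde W_k$ is a self-adjoint unitary,

$$\widetilde W_kb_k=-b_k,\qquad\Pi b_k=\dot\psi(s_k),\qquad\|b_k\|^2=2\langle g_k,\dot\psi(s_k)\rangle\leq\frac2\gamma\|\dot\psi(s_k)\|^2.\tag{16}$$

Lemma 3 is now applied with $N=2n$ and

$$\phi_{2k}=\psi(s_k),\qquad\phi_{2k+1}=\psi(s_k)+\frac{b_k}n,\qquad U_{2k+1}=\widetilde W_k,\qquad U_{2k+2}=2\Pi-I.$$

By (14) and (16), the quantities in (8) are as follows.

| Step | $d$ | $(U-I)m$ | $(U+I)d$ |
|---|---|---|---|
| $2k+1$ | $b_k/n$ | $-b_k/n$ | $0$ |
| $2k+2$ | $e_k-(I-\Pi)b_k/n$ | $-(I-\Pi)b_k/n$ | $2e_k$ |

The choice of $n$ ensures that $\|b_k\|/n\leq\zeta$, $2\|e_k\|\leq\zeta/N$, and $N>\Lambda$. All midpoints have norm at most $1+\zeta\leq2$. Finally, $e_k$ is orthogonal to $(I-\Pi)b_k$, so (15) and (16) give

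$$N\sum_j\|d_j\|^2\leq\frac4n\sum_k\|b_k\|^2+\frac{G^2}{2n^2}\leq\frac{16Z^2A}\gamma+1\leq\Lambda^2.$$

The hypotheses of Lemma 3 therefore hold. Its circuit, followed by $\Gamma_1^\dagger$, performs

$$\pi_{\beta_0}\longmapsto e^{\mathrm i\tau F}\pi_{\beta_1}\tag{17}$$

with error at most $1/10$. Each call to $\bigoplus_jU_j$ costs one walk query and two risk queries. The total is $O(\Lambda)$ queries.

**Step 4: Reading the phase.** The circuit depends on $\tau$ only through the risk queries. It can thus be run with $\tau$ in superposition, at the same cost and with the same error bound.

Let $H$ be the least power of two that is at least $6(q+2)/\epsilon$. Put $\tau_j=2\pi j/(q+2)$ for $0\leq j<H$. Then $\tau_j\leq24\pi/\epsilon$, so the condition $|z|\leq Z$ holds. Starting from a uniform superposition over $j$, one run of (17) gives a state within $1/10$ of

$$\frac1{\sqrt H}\sum_{j=0}^{H-1}e^{2\pi\mathrm ijF/(q+2)}|j\rangle\otimes\pi_{\beta_1}.$$

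On this ideal state, an inverse Fourier transform and a measurement return $F/(q+2)$ modulo one, within $6/H$, with probability at least $9/10$ [21, Theorem 11]. Multiply the outcome by $q+2$ and take its representative in $[-1,q+1)$. The result is then within $\epsilon$ of $F$. On the actual state, the success probability is at least $9/10-1/10$. ∎

The choices $w(\beta)=\beta$ and $w(\beta)=\log\beta$ in (5), together with Lemma 1, give the following corollary.

**Corollary 1.** *In Theorem 1, $A\geq1$ may be any known upper bound on either*

$$(\beta_1-\beta_0)\,\mathsf S\qquad\text{or}\qquad\log\frac{\beta_1}{\beta_0}\,\big(D(P_{\beta_1}\|Q)-D(P_{\beta_0}\|Q)\big),$$

*where the second choice requires $\beta_0>0$.*

As an example, consider the Ising model on a graph with $v$ vertices and fixed maximum degree $\Delta$. The risk is the number of edges whose endpoints disagree. Fix $\beta_1$ with $(\Delta-1)\tanh(\beta_1/2)<1$. The Glauber chain has gap $\Omega(1/v)$ throughout $[0,\beta_1]$ [22], and $\mathsf S\leq\Delta v/2$. Corollary 1 then estimates the partition function with $O(v/\epsilon)$ queries. The bound in [13] gives $\widetilde O(v^{5/4}/\epsilon)$.

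### B. Bound for Standard Instances

**Theorem 2.** *For all $q\geq1$, $h\geq3$, $\gamma\in(0,2]$, and $\epsilon\in(0,1/2]$,*

$$\mathsf N(q,h,\gamma,\epsilon)=O\left(\frac1\epsilon\sqrt{\frac{q\log h}\gamma}\right).$$

*Proof.* Apply Theorem 1 with accuracy $\epsilon/2$ to the schedule on $[0,b]$ from Lemma 2, taking $A=11q\log(2h)$. The derivatives of this schedule are explicit polynomials in $\beta$ by (7), and $\mathsf L\leq h$. Hence $B$ can be taken polynomial in $q$, $h$, and $1/\epsilon$. Replacing $\beta_1$ by $b$ changes $F$ by at most $\epsilon/2$. ∎

The algorithm is also efficient in gates. Apart from the queries, the reflections $2\Pi-I$, and the arithmetic for the schedule, it uses $O(\log^2(qh/(\gamma\epsilon)))$ gates per query.

## VI. Optimality

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $h\geq3$, $q\geq C\log h$, $\gamma\in[e^{-q/16},2]$, and $\epsilon\in(0,1/2]$,*

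$$\mathsf N(q,h,\gamma,\epsilon)\geq\frac c\epsilon\sqrt{\frac{q\log h}\gamma}.$$

As in the classical lower bound [7], the proof uses two instances whose risk distributions are close at every $\beta$. Here they must also be exponentially close at $\beta=0$, so that risk queries reveal little.

### A. Two Nearby Paths

**Lemma 4.** *Let $h\geq3$, $q\geq C\log h$, and $\epsilon\leq1/2$. There exist levels $\ell_0,\dots,\ell_J\in[1,h]$, a number $\beta_1>0$, and strictly positive probability vectors $p^0,p^1$ with the following properties. Write $p^i_\beta(j)\propto p^i(j)e^{-\beta\ell_j}$ and $F^i=-\log\sum_jp^i(j)e^{-\beta_1\ell_j}$. Then*

$$F^0+3\epsilon\leq F^1<q.\tag{18}$$

*Moreover, for some $\kappa=O(\epsilon/\sqrt{q\log h})$,*

$$\sup_{\beta\geq0}\Big\|\sqrt{p^1_\beta}-\sqrt{p^0_\beta}\Big\|\leq\kappa,\qquad\Big\|\sqrt{p^1}-\sqrt{p^0}\Big\|\leq\kappa e^{-q/32}.\tag{19}$$

*Proof.* Put

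$$\sigma=\sqrt{\frac q{4\log h}},\qquad J=\lfloor\sigma\log h\rfloor,\qquad\ell_j=e^{j/\sigma},\qquad\beta_1=\sigma^2.$$

For large $C$, both $\sigma$ and $J$ are large, $J\geq\frac14\sqrt{q\log h}$, and $\sigma J\geq q/8$. Let $f(j)=\min\{j,J/2\}$ and $t_1=12\epsilon/J$. For $t\in[0,t_1]$, define

$$p_{\beta,t}(j)\propto\exp\big(\sigma j+tf(j)-\beta\ell_j\big).$$

Take $p^0=p_{0,0}$ and $p^1=p_{0,t_1}$. Since $0\leq tf\leq3$, it holds that $p_{\beta,t}\leq e^3p_{\beta,0}$.

Define $j^\star$ by $\beta(e^{1/\sigma}-1)e^{j^\star/\sigma}=\sigma$, with $j^\star=+\infty$ when $\beta=0$. Then

$$\log\frac{p_{\beta,0}(j+1)}{p_{\beta,0}(j)}=\sigma\big(1-e^{(j-j^\star)/\sigma}\big).$$

This is at least $1/2$ for $j\leq j^\star-1$ and at most $-1$ for $j\geq j^\star+1$. Let $\hat\jmath_\beta$ be the point of $[0,J]$ nearest to $j^\star$. It follows that

$$p_{\beta,t}(j)\leq e^{4-|j-\hat\jmath_\beta|/2}.$$

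At $\beta=0$, one also has $p_{0,t}(j)\leq e^{3-\sigma(J-j)}$. For $j\leq J/2$, this is at most $e^{3-q/16}e^{-(J/2-j)}$. The function $f$ is $1$-Lipschitz and is constant above $J/2$. Hence there is an absolute constant $C_0$ such that

$$\mathbb E_{\beta,t}\big(f-f(\hat\jmath_\beta)\big)^2\leq C_0^2,\qquad\operatorname{Var}_{0,t}f\leq C_0^2e^{-q/16}.\tag{20}$$

Now $\|\partial_t\sqrt{p_{\beta,t}}\|^2=\frac14\operatorname{Var}_{\beta,t}f$. Integrating in $t$ gives (19) with $\kappa=C_0t_1/2$.

Let $F_t=-\log\sum_jp_{0,t}(j)e^{-\beta_1\ell_j}$. Since $\hat\jmath_0=J$ and $\hat\jmath_{\beta_1}=0$, (20) gives

$$\partial_tF_t=\mathbb E_{0,t}f-\mathbb E_{\beta_1,t}f\geq J/2-2C_0\geq J/4.$$

Thus $F^1-F^0\geq3\epsilon$. Keeping only the term $j=0$ in the definition of $F_t$ gives

$$F_t\leq3+\log2+\sigma J+\sigma^2\leq4+q/2<q.\qquad∎$$

### B. Proof of Theorem 3

The proof is a hybrid argument [23] applied to a purified random oracle, in the spirit of [24], [25].

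**Step 1: Instances.** Let $\mathcal M=\{1,\dots,n\}$. Under hypothesis $i\in\{0,1\}$, draw labels $j_\theta$ independently from $p^i$, and set $\mathsf L(\theta)=\ell_{j_\theta}$. Below, $n\to\infty$ while all other parameters and the number of queries stay fixed.

By the law of large numbers, $F\to F^i$ in probability. By (18), the instance is standard with probability $1-o(1)$. A valid estimator therefore identifies $i$ with probability at least $3/4-o(1)$ under either hypothesis.

**Step 2: Walks.** Suppose first that $\gamma\leq1$. Let $\mathcal A=\mathbb C|0\rangle\oplus\mathbb C^n$. For $v\in\mathbb C^n$, define an operator on $\mathcal A$ by

$$V[v]=I+\sqrt\gamma\,\big(|v\rangle\langle0|-|0\rangle\langle v|\big)-\big(1-\sqrt{1-\gamma}\big)\big(|v\rangle\langle v|+|0\rangle\langle0|\big).\tag{21}$$

For a unit vector $v$, this is a rotation in the plane of $|0\rangle$ and $v$. Let $\Sigma$ swap the two registers, except that it acts as the identity when the second holds $|0\rangle$. Then

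$$W_\beta=V[\pi_\beta]^\dagger\,\Sigma\,V[\pi_\beta]$$

has block $(1-\gamma)I+\gamma|\pi_\beta\rangle\langle\pi_\beta|$. It is a walk with gap $\gamma$, for the chain that resamples from $P_\beta$ with probability $\gamma$ and otherwise stays put.

For $\gamma>1$, use the reflection about $\pi_\beta$ as the walk. It is the restriction of $-V[\pi_\beta]^2$ to $\mathbb C^n$, with $\gamma$ replaced by $1$ in (21).

In both cases, a walk query costs two calls to $V[\pi_\beta]^{\pm1}$. It suffices to assume $\gamma\leq1$ and to bound the total number $\nu$ of such calls and risk queries.

**Step 3: Purification.** Store the labels in $n$ extra registers, called sites, each in the state $\sqrt{p^i}$. The oracles are controlled by the sites. This leaves the output distribution unchanged.

Put $e=\sqrt{p^0}$ and $O_0=I$. Let $O_1$ be the plane rotation that sends $\sqrt{p^1}$ to $e$. By (19) and the assumption on $\gamma$,

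$$\|O_1-I\|\leq\kappa\sqrt\gamma.\tag{22}$$

Under hypothesis $i$, change the basis of every site by $O_i$. This commutes with the gates and measurements of the algorithm. Both hypotheses now start from the same vector, and they differ only in their oracles. For each $\theta$, a risk query involves only site $\theta$. By (22), its two versions differ by at most $2\kappa\sqrt\gamma$ in norm.

For an operator $Y$ on one site, let $Y_\theta$ be its copy on site $\theta$. Put $X=I-|e\rangle\langle e|$, and let $\mathcal S_k$ be the spectral subspace on which $\sum_\theta X_\theta\leq k$. A one-site operator maps $\mathcal S_k$ into $\mathcal S_{k+1}$. For unit vectors $\xi\in\mathcal S_k$,

$$\Big\|\frac1n\sum_\theta Y_\theta\xi-\langle e,Ye\rangle\xi\Big\|\leq4\|Y\|\sqrt{\frac{k+1}n}.\tag{23}$$

To see this, put $Y'=Y-\langle e,Ye\rangle I$ and write $Y'=Y'X+XY'(I-X)$. The first term contributes at most

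$$\frac{\|Y'\|}n\sum_\theta\|X_\theta\xi\|\leq\|Y'\|\sqrt{k/n}$$

by the Cauchy–Schwarz inequality. The adjoint of the second term also ends in $X$, so the same bound applies to it on $\mathcal S_{k+1}$. Since $\|Y'\|\leq2\|Y\|$, (23) follows.

**Step 4: Comparing the walks.** Fix $\beta$ and $k$. All errors $o(1)$ below are uniform in $\beta$. Under hypothesis $i$, the vector

$$\tilde\pi=\frac1{\sqrt n}\sum_\theta\sqrt{\frac{p^i_\beta(j_\theta)}{p^i(j_\theta)}}\;|\theta\rangle$$

is a positive multiple of $\pi_\beta$. After Step 3, it becomes the operator

$$E_i=\frac1{\sqrt n}\sum_\theta|\theta\rangle\otimes Y^i_\theta,\qquad Y^i=O_i\operatorname{diag}\Big(\sqrt{p^i_\beta/p^i}\Big)O_i^\dagger.$$

The norm of $Y^i$ is bounded independently of $n$ and $\beta$. Moreover, $Y^ie=O_i\sqrt{p^i_\beta}$. These are unit vectors, and $\|(Y^1-Y^0)e\|\leq2\kappa$ by (19) and (22).

Apply (23) to $(Y^i)^2$ and to $(Y^1-Y^0)^2$. On $\mathcal S_k$, this gives

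$$E_i^\dagger E_i=I+o(1),\qquad\|E_i\|\leq1+o(1),\qquad\|E_1-E_0\|\leq2\kappa+o(1).\tag{24}$$

The two norm bounds also hold for the adjoints, because these map $\mathcal S_k$ into $\mathcal S_{k+1}$, where (24) applies as well.

Let $V_i$ be the purified version of $V[\pi_\beta]$, and let $\widetilde V_i$ be that of $V[\tilde\pi]$. For each assignment of labels, (21) gives

$$\|V[\pi_\beta]-V[\tilde\pi]\|\leq2\,\big|\|\tilde\pi\|^2-1\big|.$$

The purified version of $\|\tilde\pi\|^2$ is $E_i^\dagger E_i$. Hence $V_i=\widetilde V_i+o(1)$ on $\mathcal S_k$.

The operator $\widetilde V_i$ is (21) with $E_i$ in place of $|v\rangle$, so it maps $\mathcal S_k$ into $\mathcal S_{k+2}$. Using (24) and $1-\sqrt{1-\gamma}\leq\sqrt\gamma$, it follows that

$$\|(V_1-V_0)\xi\|\leq8\kappa\sqrt\gamma+o(1)\tag{25}$$

for all unit vectors $\xi\in\mathcal S_k$. The same holds for the inverses. It also holds for controlled calls and superpositions over $\beta$, since these are direct sums.

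**Step 5: Conclusion.** Defer all measurements to the end. The initial state lies in $\mathcal S_0$. By induction, the state after $m$ calls under hypothesis $0$ is within $o(1)$ of $\mathcal S_{2m}$.

Replace the oracles of hypothesis $0$ by those of hypothesis $1$, one call at a time, starting from the last. By (22) and (25), the two final states are within $8\nu\kappa\sqrt\gamma+o(1)$ of each other. By Step 1, their distance is at least $1/2-o(1)$. Therefore

$$\nu\geq\frac1{16\kappa\sqrt\gamma},$$

and the bound on $\kappa$ in Lemma 4 completes the proof. ∎

## VII. Final Remarks

Theorems 2 and 3 establish (1). For a constant gap, the quantum complexity is the square root of the classical sample complexity determined in [5], [7].

Some restriction on $\gamma$ in Theorem 3 is unavoidable. Amplitude estimation [21] applied to $\pi_0$ solves the problem with $O(e^{q/2}/\epsilon)$ risk queries and no walks. The lower bound treats $q$ as a bound on $F$, places no limit on $|\mathcal M|$, and uses noninteger risks. Optimality is not claimed for $q\ll\log h$, for integer risks, or for any particular spin system.

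The gap enters the upper bound only in (16), where it is applied to a single vector, the centered risk. For an ergodic chain on a finite set, $1/\gamma$ in Theorem 1 can therefore be replaced by any known uniform bound, at least one, on the integrated autocorrelation time of $\mathsf L$. Slow modes that are orthogonal to the risk do not affect the cost.
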